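\documentclass[11pt, journal, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,dsfont}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\title{A Short Proof of the Asymptotic Optimality of Correlated Binary Stochastic Quantization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The CorBin-FL mechanism for private federated learning lets two clients use $d$ common random bits so that their quantization errors tend to cancel. The main theorem of Salehi, Mia, Pradhan, Amini, and Shirani states that the resulting mean square error is within $64A^2/2^d$ of the optimum among unbiased, locally private binary quantizers, where $2A$ is the distance between the mechanism's two output levels. We give a proof, with no case analysis, that rests on one variance identity and one triangle inequality. It lowers the constant from $64$ to the sharp value $2$. The proof covers competitors with the same levels and, more generally, all competitors whose levels are symmetric about the center of the input range. If the levels are unrestricted, we show that the pointwise statement is false. For that class, the same proof gives the bound once the competitor's error is averaged over an input and its reflection, which implies asymptotic minimax optimality.
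\end{abstract}

\section{Introduction}
In federated learning (FL), a server trains a model by averaging updates that clients compute on their own data. The updates should be cheap to transmit and should reveal little about that data. One-bit randomized quantization serves both purposes. Each parameter is replaced by one of two levels, with probabilities chosen so that the output is unbiased and locally differentially private \cite{duchi2018,sun2021}. The price is quantization noise in the average.

Common randomness can reduce this noise. Suresh, Sun, Ro, and Yu \cite{suresh2022} correlated the rounding thresholds of different clients, so that one tends to round up when another rounds down. Salehi, Mia, Pradhan, Amini, and Shirani \cite{corbin} introduced a private mechanism of this kind, CorBin-FL, in which each pair of clients shares $d$ bits per parameter. Their main result \cite[Theorem 1]{corbin} states that the underlying pair of quantizers, \textsc{CorBinQ}, has optimal mean square error (MSE) up to a term of order $2^{-d}$. Their argument optimizes over four joint probabilities and two output levels in several cases. It then compares the optimal joint distribution with that of \textsc{CorBinQ} entry by entry, according to whether two thresholds coincide.

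The closest later result known to us is due to Salehi et al.\ \cite[Theorem 1]{cpq}, who give a short optimality proof by means of the Fr\'echet bound. That theorem assumes that the clients share a continuous uniform variable and that all competitors use the same levels. It therefore leaves out the finiteness of $d$ and the choice of levels, which account for most of the work in \cite{corbin}.

In this work, we treat each of these two points with one inequality. The MSE is an increasing affine function of the probability that two bits disagree. We bound this probability from above by inserting a third bit between them, and from below by the difference of their means. The lower bound is the classical coupling inequality \cite{lindvall1992}; for fixed levels, it is equivalent to the bound used in \cite{cpq}. We also borrow the device of writing a uniform threshold as a shared integer part plus a private fractional part \cite{benbasat2021,suresh2022}. The paper makes the following contributions:
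\begin{itemize}[leftmargin=*]
\item We give a short, self-contained proof of \cite[Theorem 1]{corbin} for fixed or symmetric levels, with a constant that is $32$ times smaller, and of a reflected form of it for arbitrary levels. (Theorem \ref{th:main})
\item We show that the pointwise form is false for arbitrary levels, and that no other pair of quantizers can satisfy it for large $d$. (Proposition \ref{prop:false})
\item We show that the new constant is sharp. (Proposition \ref{prop:sharp})
\item We deduce an MSE guarantee for CorBin-FL at every finite $d$. (Corollary \ref{cor:fl})
\end{itemize}
\textit{Notation:} We write $\mathbb{N}=\{1,2,\ldots\}$, and $\mathds{1}\{\cdot\}$ for the indicator of an event. Throughout, $c\in\mathbb{R}$ is the center, $r>0$ is the radius, $\epsilon_p>0$ is the privacy budget, and
\[
\mathcal{I}=[c-r,c+r],\qquad \alpha(\epsilon_p)=\frac{e^{\epsilon_p}+1}{e^{\epsilon_p}-1},\qquad A=r\alpha(\epsilon_p)>r.
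\]

\section{Preliminaries}
\subsection{Private Pairs of Binary Quantizers}
Two clients hold inputs $w,w'\in\mathcal{I}$ and share a uniformly distributed vector $\mathbf{Z}\in\{0,1\}^d$. A \textit{pair of quantizers} with \textit{levels} $\gamma_1<\gamma_2$ consists of two stochastic maps $Q_1,Q_2:\mathcal{I}\times\{0,1\}^d\to\{\gamma_1,\gamma_2\}$. The pair is required to be unbiased and to have parameter-level local differential privacy (PLDP). We keep the labels of \cite{corbin} for these conditions:
\begin{enumerate}[label=C\arabic*., start=4]
\item \textbf{Unbiasedness:} $\mathbb{E}(Q_i(v,\mathbf{Z}))=v$ for $i\in\{1,2\}$ and $v\in\mathcal{I}$.
\item \textbf{$\epsilon_p$-PLDP:} $P(Q_i(v,\mathbf{Z})=\gamma_j)\leq e^{\epsilon_p}P(Q_i(v',\mathbf{Z})=\gamma_j)$ for $i,j\in\{1,2\}$ and $v,v'\in\mathcal{I}$.
\end{enumerate}
Probabilities are taken over both $\mathbf{Z}$ and the clients' private randomness. Utility is measured by the MSE
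\[
m(Q_1,Q_2,w,w')=\mathbb{E}\big((Q_1(w,\mathbf{Z})+Q_2(w',\mathbf{Z})-w-w')^2\big).
\]
Let $\mathcal{Q}$ be the class of all pairs satisfying C4--C5, with arbitrary levels. Let $\mathcal{Q}_0\subset\mathcal{Q}$ be the subclass with \textit{symmetric} levels, that is, with $\gamma_1+\gamma_2=2c$.

\subsection{The CorBinQ Quantizers}
\begin{algorithm}[t]
\caption{Threshold Pair with Levels $\gamma_1,\gamma_2$}
\label{alg:pair}
\textbf{Inputs:} Levels with $\mathcal{I}\subset(\gamma_1,\gamma_2)$, weights $w,w'\in\mathcal{I}$, shared vector $\mathbf{Z}\in\{0,1\}^d$
\begin{algorithmic}[1]
\STATE $L\gets\gamma_2-\gamma_1$,\quad $p\gets(w-\gamma_1)/L$,\quad $q\gets(\gamma_2-w')/L$
\STATE $K\gets$ the integer in $\{0,\ldots,2^d-1\}$ with binary digits $\mathbf{Z}$
\STATE Client $i$ independently draws $V_i$ uniform on $[0,1)$ and sets $U_i\gets(K+V_i)/2^d$
\STATE $X\gets\mathds{1}\{U_1<p\}$,\quad $Y\gets\mathds{1}\{U_2<q\}$
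\RETURN $Q_1(w,\mathbf{Z})=\gamma_1+LX$,\quad $Q_2(w',\mathbf{Z})=\gamma_2-LY$
\end{algorithmic}
\end{algorithm}

The pair \textsc{CorBinQ} is the threshold pair of Algorithm \ref{alg:pair} with levels $c-A$ and $c+A$. To match this with \cite[Algorithm 2]{corbin}, note that $X=1$ if $K<\lfloor2^dp\rfloor$ and $X=0$ if $K>\lfloor2^dp\rfloor$. A tie is decided by a private coin with bias $2^dp-\lfloor2^dp\rfloor$. The same holds for $Y$ and $q$. These are the rules of \cite{corbin}, where $p$ and $q$ are called $q_1$ and $1-q_2$.\footnote{We correct two misprints in \cite{corbin}. In Line 14 of Algorithm 2 we read $\mathbf{T}_2$ for $\mathbf{T}_1$, as in the accompanying text. In Theorem 1 we read $[c-r,c+r]$ for $[r-c,r+c]$.}

\section{Optimality of Correlated Stochastic Quantizers}
\subsection{The Optimality Bound}
Theorem 1 of \cite{corbin} asserts that \textsc{CorBinQ} satisfies C4--C5, and that at every input its MSE exceeds the minimum over pairs satisfying C4--C5 by at most $A^2/2^{d-6}$. One can read this with the competitors' levels fixed at $c\pm A$, as in the later formulation \cite{cpq}, or with the levels free, as in the proof in \cite{corbin}. Part (i) of the next theorem contains the first reading. The second reading is false (Proposition \ref{prop:false}), and part (ii) takes its place.

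\begin{Theorem}
\label{th:main}
Let $d\in\mathbb{N}$, and let $(Q_1,Q_2)$ be the \textsc{CorBinQ} pair. Then $(Q_1,Q_2)$ satisfies C4--C5, and the following hold for all $w,w'\in\mathcal{I}$.
\begin{enumerate}[label=(\roman*)]
\item Among pairs with symmetric levels,
\begin{equation}
\label{eq:main}
m(Q_1,Q_2,w,w')\leq\inf_{(Q_1',Q_2')\in\mathcal{Q}_0}m(Q_1',Q_2',w,w')+\frac{r^2\alpha^2(\epsilon_p)}{2^{d-1}}.
\end{equation}
Since $(Q_1,Q_2)\in\mathcal{Q}_0$, the gap to the infimum tends to zero uniformly as $d\to\infty$.
\item For every $(Q_1',Q_2')\in\mathcal{Q}$, whatever its levels,
\begin{equation}
\label{eq:mirror}
m(Q_1,Q_2,w,w')\leq\frac{m(Q_1',Q_2',w,w')+m(Q_1',Q_2',2c-w,2c-w')}{2}+\frac{r^2\alpha^2(\epsilon_p)}{2^{d-1}}.
\end{equation}
\end{enumerate}
\end{Theorem}

The complete proof is in Appendix \ref{app:main}. Its idea is that the sum of the outputs is a constant plus $L(X-Y)$, so the MSE is governed by $P(X\neq Y)$. For bits with means $p$ and $q$, this probability is at least $|p-q|$. In Algorithm \ref{alg:pair}, we can pass from $X$ to $Y$ by first replacing $U_1$ with $U_2$, and then $p$ with $q$. The first change flips the bit with probability at most $2^{-d-1}$, and the second with probability exactly $|p-q|$. The joint distribution of the outputs never has to be computed.

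Taking suprema in \eqref{eq:mirror} shows that the worst-case MSE of \textsc{CorBinQ} is within $A^2/2^{d-1}$ of the best in all of $\mathcal{Q}$. Taking expectations gives the same conclusion for the average MSE under any input distribution that is symmetric about $(c,c)$.

\subsection{Limits of the Optimality Bound}
A pair with asymmetric levels can have no error at one particular input. For this reason $\mathcal{Q}_0$ cannot be replaced by $\mathcal{Q}$ in \eqref{eq:main}, even with a larger constant or a different pair of quantizers on the left.

\begin{Proposition}
\label{prop:false}
Let $d\in\mathbb{N}$. At each of the inputs $w=w'=c+r$ and $w=w'=c-r$, the minimum MSE over $\mathcal{Q}$ is zero. However, every pair in $\mathcal{Q}$ has MSE at least $4r(A-r)>0$ at one of these two inputs, and \textsc{CorBinQ} does so at both.
\end{Proposition}

The proof is in Appendix \ref{app:false}. As an example, let $c=r=1$ and $\epsilon_p=\ln3$, so that $A=2$. The threshold pair with levels $-1$ and $5$ satisfies C4--C5. At $w=w'=2$ it always outputs one copy of each level, so its MSE is $0$. The MSE of \textsc{CorBinQ} there is at least $4$, which exceeds $A^2/2^{d-6}$ for all $d\geq7$.

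The argument in \cite[Appendix B]{corbin} misses this pair in its Case 1, which assumes $w+w'\leq\gamma_1+\gamma_2$. There, $\gamma_2$ is lowered until the levels are symmetric. When $w+w'>2c$, doing so violates the assumption of the case.

The additive term in Theorem \ref{th:main} cannot be improved either.

\begin{Proposition}
\label{prop:sharp}
If $2^d\geq3\alpha(\epsilon_p)$, then there are an input $(w,w')$ and a pair $(Q_1',Q_2')\in\mathcal{Q}_0$ for which \eqref{eq:main} and \eqref{eq:mirror} hold with equality.
\end{Proposition}

The proof is in Appendix \ref{app:sharp}.

\section{Utility of the CorBin-FL Mechanism}
In CorBin-FL, an even number $n$ of clients is divided at random into ordered pairs. For each model parameter, each pair runs \textsc{CorBinQ} with fresh randomness, and the server averages the $n$ outputs. Fix one parameter, let $w_1,\ldots,w_n\in\mathcal{I}$ be its local values, and let $\overline{W}_g$ be the server's average.

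\begin{Corollary}
\label{cor:fl}
For every $d\in\mathbb{N}$, the average $\overline{W}_g$ is an unbiased estimate of $\frac1n\sum_iw_i$, and
\[
\mathbb{E}\Big(\big(\overline{W}_g-\tfrac1n\textstyle\sum_iw_i\big)^2\Big)\leq\displaystyle\frac{(1+2^{1-d})\,r^2\alpha^2(\epsilon_p)}{2n}.
\]
\end{Corollary}

The proof is in Appendix \ref{app:fl}. Letting $d\to\infty$ implies \cite[Theorem 2]{corbin}, whose bound equals the larger quantity $r^2(\alpha^2(\epsilon_p)+2\alpha(\epsilon_p)-1)/(2n)$. For continuous common randomness, the same summation over pairs appears in \cite[Corollary 1]{cpq}, with a further refinement when $\alpha(\epsilon_p)>2$.

\section{Conclusion and Future Works}
The asymptotic optimality of \textsc{CorBinQ} follows from two bounds on the probability that two bits disagree. It holds at every input among pairs with symmetric levels, and in the minimax sense among all pairs. Pointwise optimality among all pairs is unattainable. The proof uses the fact that the sum of two outputs takes only three values. A natural next question is the sharp dependence on $d$ for larger groups of clients or larger output alphabets.

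\begin{thebibliography}{9}

\bibitem{duchi2018}
J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright, ``Minimax optimal procedures for locally private estimation,'' \emph{Journal of the American Statistical Association}, vol.~113, no.~521, pp.~182--201, 2018.

\bibitem{sun2021}
L.~Sun, J.~Qian, and X.~Chen, ``LDP-FL: Practical private aggregation in federated learning with local differential privacy,'' in \emph{Proc. IJCAI}, 2021.

\bibitem{suresh2022}
A.~T. Suresh, Z.~Sun, J.~H. Ro, and F.~Yu, ``Correlated quantization for distributed mean estimation and optimization,'' in \emph{Proc. ICML}, 2022, arXiv:2203.04925.

\bibitem{corbin}
H.~A. Salehi, M.~J. Mia, S.~S. Pradhan, M.~H. Amini, and F.~Shirani, ``CorBin-FL: A differentially private federated learning mechanism using common randomness,'' arXiv:2409.13133, 2024.

\bibitem{cpq}
H.~A. Salehi, D.~Aras, M.~J. Mia, M.~H. Amini, I.~Karim, M.~Chowdhury, and B.~Thuraisingham, ``Communication-efficient private federated reinforcement learning with post-quantum authentication for vehicular networks,'' arXiv:2610.41055, 2026.

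\bibitem{lindvall1992}
T.~Lindvall, \emph{Lectures on the Coupling Method}. Wiley, 1992.

\bibitem{benbasat2021}
R.~Ben-Basat, M.~Mitzenmacher, and S.~Vargaftik, ``How to send a real number using a single bit (and some shared randomness),'' in \emph{Proc. ICALP}, 2021, arXiv:2010.02331.

\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{th:main}}
\label{app:main}
For a pair with levels $\gamma_1<\gamma_2$ and inputs $w,w'$, write $m$ for its MSE, and put
\[
L=\gamma_2-\gamma_1,\qquad\delta=\gamma_1+\gamma_2-2c,\qquad s=w+w'-2c.
\]

\noindent\textbf{The levels.} Condition C4 says that, on input $v$, the outputs $\gamma_2$ and $\gamma_1$ have probabilities $(v-\gamma_1)/L$ and $(\gamma_2-v)/L$. These are extremal at $v=c\pm r$. So, given C4, condition C5 says that $a+r\leq e^{\epsilon_p}(a-r)$ for both $a=c-\gamma_1$ and $a=\gamma_2-c$. Equivalently,
\begin{equation}
\label{eq:levels}
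c-\gamma_1\geq A\quad\text{and}\quad\gamma_2-c\geq A,\qquad\text{that is,}\qquad L\geq2A+|\delta|.
\end{equation}
A threshold pair satisfies C4 because $U_1$ and $U_2$ are each uniform on $[0,1)$. Hence it lies in $\mathcal{Q}$ whenever \eqref{eq:levels} holds. In particular, \textsc{CorBinQ} satisfies C4--C5.

\medskip
\noindent\textbf{The variance identity.} Write the outputs of any pair in $\mathcal{Q}$ as $\gamma_1+LX$ and $\gamma_2-LY$, with $X,Y\in\{0,1\}$. Their sum is $2c+\delta+L(X-Y)$. By C4, we have $L\,\mathbb{E}(X-Y)=s-\delta$, and $m$ is the variance of the sum. Since $(X-Y)^2=|X-Y|$,
\begin{equation}
\label{eq:var}
m=L^2\,\mathbb{E}|X-Y|-(s-\delta)^2.
\end{equation}

\noindent\textbf{The upper bound.} For a threshold pair, let $X'=\mathds{1}\{U_2<p\}$ and $\theta=2^dp-\lfloor2^dp\rfloor$. The bits $X$ and $X'$ differ precisely when $K=\lfloor2^dp\rfloor$ and exactly one of $V_1,V_2$ is less than $\theta$. The bits $X'$ and $Y$ differ precisely when $U_2$ falls between $p$ and $q$. Therefore
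\begin{equation}
\label{eq:triangle}
\mathbb{E}|X-Y|\leq\mathbb{E}|X-X'|+\mathbb{E}|X'-Y|=\frac{2\theta(1-\theta)}{2^d}+|p-q|.
\end{equation}
For \textsc{CorBinQ}, we have $L=2A$, $\delta=0$, and $2A(p-q)=s$. As $\theta(1-\theta)\leq\frac14$, equation \eqref{eq:var} gives
\begin{equation}
\label{eq:upper}
m(Q_1,Q_2,w,w')\leq2A|s|-s^2+\frac{A^2}{2^{d-1}}.
\end{equation}

\noindent\textbf{The lower bound.} For any pair in $\mathcal{Q}$, substituting $\mathbb{E}|X-Y|\geq|\mathbb{E}(X-Y)|$ into \eqref{eq:var} and using \eqref{eq:levels} gives
\begin{equation}
\label{eq:lower}
m\geq(2A+|\delta|)\,|s-\delta|-(s-\delta)^2.
\end{equation}
If $\delta=0$, the right side is $2A|s|-s^2$. Together with \eqref{eq:upper}, this proves (i).

Reflecting both inputs about $c$ replaces $s$ by $-s$. So, for any $\delta$, the mean of the right side of \eqref{eq:lower} over an input and its reflection is
\begin{equation}
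\label{eq:avg}
(2A+|\delta|)\max(|s|,|\delta|)-s^2-\delta^2\geq2A|s|-s^2.
\end{equation}
Together with \eqref{eq:upper}, this proves (ii). \qed

\section{Proof of Proposition \ref{prop:false}}
\label{app:false}
By \eqref{eq:levels}, the threshold pair with levels $c-A$ and $c+A+2r$ lies in $\mathcal{Q}$. At $w=w'=c+r$ it has $p=q=\frac12$, so $X=Y=\mathds{1}\{K<2^{d-1}\}$. Its outputs then always sum to $2c+2r$, and its MSE is zero. The levels $c-A-2r$ and $c+A$ do the same at $w=w'=c-r$.

These two inputs are reflections of each other and have $|s|=2r$. By \eqref{eq:lower} and \eqref{eq:avg}, the mean of the two MSEs of any pair in $\mathcal{Q}$ is at least $4r(A-r)$. For \textsc{CorBinQ}, inequality \eqref{eq:lower} with $\delta=0$ gives this bound at each input. \qed

\section{Proof of Proposition \ref{prop:sharp}}
\label{app:sharp}
Let $x=\pm3A/2^d$, so that $|x|\leq r$, and take $(w,w')=(c+x,c-x)$. The two signs give an input and its reflection. A threshold pair with symmetric levels has $p=q=\frac12+\frac{x}{L}$ there. Thus $X'=Y$, and \eqref{eq:triangle} is an equality. By \eqref{eq:var}, $m=L^2\theta(1-\theta)/2^{d-1}$.

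For \textsc{CorBinQ}, $L=2A$ and $2^dp=2^{d-1}\pm\frac32$, so $\theta=\frac12$ and $m=A^2/2^{d-1}$. The threshold pair with symmetric levels and $L=3A$ lies in $\mathcal{Q}_0$ and has $2^dp=2^{d-1}\pm1$, so $\theta=0$ and $m=0$. \qed

\section{Proof of Corollary \ref{cor:fl}}
\label{app:fl}
Condition on the division into ordered pairs. The errors of the $n/2$ pair sums are independent and have mean zero. By \eqref{eq:upper} and $2A|s|-s^2\leq A^2$, each has variance at most $(1+2^{1-d})A^2$. Adding these variances and dividing by $n^2$ gives the bound. \qed

\end{document}
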